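# Progressive Sampling and the Price of Inequality Aversion in Fair-PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A *progressive* fair-PAC learner samples each of $g$ groups until it can certify that some hypothesis has $\varepsilon$-optimal welfare. Its *overhead* is the worst ratio, over tasks, of its sample consumption to that of the best correct learner for the task. We show that aversion to inequality makes this overhead nearly linear in $g$. Take two hypotheses, binary utilities, equal weights, a fixed small failure probability, and $\varepsilon\le\frac1g$. Then every learner has overhead $\Omega(g/\log g)$ for *every non-utilitarian* welfare function that obeys the standard cardinal axioms, even without the independence axiom. For Nash welfare, overhead $\Omega(g/\log^2 g)$ persists at constant $\varepsilon$. We also give a matching, though not computationally efficient, learner for power-mean welfare, which applies to finite classes with binary utilities and arbitrary weights. In the two-hypothesis setting with $2^{-g}\le\varepsilon\le\frac1g$, the optimal overhead is thus $\Theta(g/\log g)$ for each fixed finite power $p<1$, whereas it is $O(\log\log\frac1\varepsilon)$ for $p=1$.

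## 1 INTRODUCTION

Fair-PAC (FPAC) learning seeks a model that nearly maximizes the *welfare* of the expected utilities of $g$ groups. Cousins [2023] derives the weighted $p$-power means from a short list of axioms, and uses their Hölder continuity to bound the sample complexity of this problem. The bounds can be exponential in $\frac1{|p|}$ or in the reciprocal minimum weight $\frac1{\boldsymbol w_{\min}}$, but they describe only the worst task. As a remedy, that work proposes *progressive sampling*, in which the sample grows until a good model can be certified. It argues that not knowing the task's sufficient sample size costs only a factor logarithmic in $\frac1{|p|}$ and $\frac1{\boldsymbol w_{\min}}$.

That calculation measures the cost of repeated testing, against a baseline that uses the same tail bounds. We ask whether it can be strengthened to hold against the *inherent* difficulty of the task, i.e., the number of samples used on that task by the best learner that is correct on all tasks. We find that it cannot, for any welfare function that is averse to inequality, and we determine the guarantee that replaces it.

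The obstacle is that inequality is much easier to *confirm* than to *discover*. A planner who suspects which groups a model neglects can pool their data and check the suspicion quickly. A planner without such a guess must collect almost enough data to assess each group separately. We show that "almost" means a saving of exactly a factor $\log g$.

Proofs are deferred to appx. A. Our contributions, all for binary utilities and small failure probability $\delta$, are the following.

1) Section 3 shows an $\Omega(g/\log g)$ lower bound on overhead for every non-utilitarian welfare function that meets the standard axioms, with or without independence. It uses two hypotheses, equal weights, fixed $\delta$, and $\varepsilon\le\frac1g$. As $g=\frac1{\boldsymbol w_{\min}}$ here, this is exponentially more than the cost of repeated testing.

2) In the same setting with $\varepsilon$ fixed, the overhead of a power mean grows polynomially in $g$ exactly when $p\le0$, which is the *zero barrier* axiom of Cousins [2023].

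3) Section 4 constructs a learner for any power mean with $p\in(-\infty,1]$, any weights, and any finite class. For fixed $p$, $\delta$, and class size, it is within a factor $O(g/\log g)$ of optimal *on every task*, apart from an additive term polynomial in the double logarithm of the task's sample size.

## 2 RELATED WORK

FPAC learning is due to Cousins [2021], and Cousins [2022, 2023] develops progressive sampling for it from per-group error bounds. Zhang et al. [2024] prove regret lower bounds for Nash welfare in bandits, which concern the hardest task rather than adaptation to each task.

The pure exploration literature does study task-specific complexity. Its optimal learners are asymptotic as $\delta\to0$ [Garivier and Kaufmann, 2016, Degenne and Koolen, 2019], including under subpopulation fairness constraints [Zhu et al., 2026], and that limit hides the effect studied here. Closest to our lower bound are Chen et al. [2017]. They construct a Gaussian problem with $n$ adaptively sampled arms on which every learner loses a factor $n$ to a task-specific one, and their general upper bound loses at least $n^3$. Gaps between verifying and learning also appear in Chiesa and Gur [2018] and Goldwasser et al. [2021]. Our gap is forced by the welfare axioms alone, involves no choice of whom to sample, and is tight up to constants for power means.

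The $\log g$ factor is familiar from functional estimation. Our hard tasks use moment matching [Lepski et al., 1999], and adapt the support-size lower bounds of Valiant and Valiant [2011] and Wu and Yang [2019]. Hao and Orlitsky [2020] gain a logarithmic factor over the *plug-in estimator* on every distribution, up to additive slack. We must instead compete with every correct learner, with no slack in $\varepsilon$. To do so, we combine Hellinger moduli [Donoho and Liu, 1991] with Moreau envelopes and with deconvolution by band-limited kernels [Stefanski and Carroll, 1990, Dedecker and Michel, 2013]. The use of o-minimality for uniform convergence follows Macintyre and Sontag [1993]. Our utilitarian learner is a form of empirical Bernstein stopping [Mnih et al., 2008], and is included for contrast.

## 3 ON THE LIMITS OF PROGRESSIVE SAMPLING

### 3.1 Admissible Welfare Functions

A welfare function $\mathrm W(\boldsymbol u;\boldsymbol w)$ is defined for every finite $g\ge2$, utility vector $\boldsymbol u\in\mathbb R_{0+}^g$, and positive weights $\boldsymbol w$ that sum to $1$. We drop $\boldsymbol w$ when it is fixed.

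**Axiomatization 3.1** (Admissible Welfare). We call $\mathrm W$ *admissible* if the following hold.

1) *Monotonicity and Continuity*: $\mathrm W$ is nondecreasing and continuous in $\boldsymbol u$.
2) *Symmetry and Decomposability*: $\mathrm W$ is unchanged by permuting groups along with their weights, and by splitting a group into two with the same utility and the same total weight.
3) *Scale*: $\mathrm W(\alpha\boldsymbol u)=\alpha\mathrm W(\boldsymbol u)$ for $\alpha>0$, and $\mathrm W(\boldsymbol 1)=1$.
4) *Pigou-Dalton Transfers*: Moving two utilities toward each other, at most until they meet, while preserving $\boldsymbol w\cdot\boldsymbol u$, does not decrease $\mathrm W$.

These are axioms 1–4, 6, 7 & 10 of Cousins [2023], with weak monotonicity. They admit the power means $\mathrm M_p(\boldsymbol u;\boldsymbol w)\doteq(\sum_i\boldsymbol w_i\boldsymbol u_i^p)^{1/p}$ for $p\le1$, extended by continuity, where $p=0$ is Nash welfare and $p=1$ is *utilitarian* welfare. Since independence of unconcerned agents is not assumed, they also admit Gini welfare.

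**Lemma 3.2** (Averaging). Suppose $\mathrm W$ is admissible, and let
$$\kappa\doteq\inf_{s\in(0,1)}\mathrm W\big(\langle\tfrac1s,0\rangle;\langle s,1-s\rangle\big).$$

1) Replacing the utilities of any set of groups with their weighted average does not decrease $\mathrm W$.
2) $\kappa\,\boldsymbol w\cdot\boldsymbol u\le\mathrm W(\boldsymbol u;\boldsymbol w)\le\boldsymbol w\cdot\boldsymbol u$. In particular, $\kappa<1$ unless $\mathrm W$ is utilitarian.

### 3.2 Task-Specific Sample Complexity

Throughout, $\mathcal H$ is a class of $k\ge2$ hypotheses, the utility function $\mathrm u$ takes values in $\{0,1\}$ (e.g., classification accuracy), and
$$0<\varepsilon\le\tfrac12,\qquad 0<\delta\le\tfrac1{8k}.$$
A *task* $\mathcal D=\mathcal D_{1:g}$ assigns an instance distribution to each group, and $\boldsymbol u(h)\doteq i\mapsto\mathbb E_{\mathcal D_i}[\mathrm u\circ h]$. We say $h'$ *beats* $h$ if $\mathrm W(\boldsymbol u(h'))>\mathrm W(\boldsymbol u(h))+\varepsilon$, and $h$ is *$\varepsilon$-optimal* if nothing in $\mathcal H$ beats it. Each *round* provides one independent sample from each group.

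**Definition 3.3** (Overhead). A (possibly randomized) learner $\mathcal A$ observes rounds until it halts and outputs a hypothesis. It is *sound* if, on every task, it halts almost surely and its output is $\varepsilon$-optimal with probability at least $1-\delta$. Let $\mathrm m_{\mathcal A}(\mathcal D)$ be the least $n\ge1$ such that $\mathcal A$ halts within $n$ rounds on $\mathcal D$ with probability at least $\frac12$. The *task-specific sample size* and the *optimal overhead* are
$$\mathrm m^\star(\mathcal D)\doteq\min_{\mathcal A\text{ sound}}\mathrm m_{\mathcal A}(\mathcal D),\qquad \Gamma\doteq\inf_{\mathcal A\text{ sound}}\ \sup_{\mathcal D}\frac{\mathrm m_{\mathcal A}(\mathcal D)}{\mathrm m^\star(\mathcal D)}.$$

Sound learners exist, since $\mathrm W$ is uniformly continuous on $[0,1]^g$, so empirical welfare maximization on a large fixed sample is sound. The learner that attains $\mathrm m^\star(\mathcal D)$ may be tailored to $\mathcal D$, but it must remain correct when the true task is different.

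### 3.3 Lower Bounds on Overhead

The *two-armed class* has instances $z\in\{0,1\}^2$ and hypotheses $h_1,h_2$, where $h_j$ earns utility $z_j$.

**Theorem 3.4** (The Price of Inequality Aversion). Suppose the two-armed class, equal weights, and an admissible $\mathrm W$ that is not utilitarian. There exist $c>0$ and $g_0$, depending only on $\mathrm W$, such that the following hold for all $g\ge g_0$.

1) *General Welfare*: If $\varepsilon\le\frac1g$, then for every sound learner $\mathcal A$ there is a task $\mathcal D$ with
$$\mathrm m_{\mathcal A}(\mathcal D)\ge\frac{c}{\varepsilon\ln g}\quad\text{and}\quad\mathrm m^\star(\mathcal D)\le\frac{\ln\frac1\delta}{c\,\varepsilon g},\qquad\text{thus}\qquad\Gamma\ge\frac{c^2g}{\ln g\,\ln\frac1\delta}.$$
2) *Nash Welfare*: If $\mathrm W=\mathrm M_0$, then $\Gamma\ge cg/(\ln^2g\,\ln\frac1\delta)$ for every $\varepsilon\le\frac12$.
3) *Negative Powers*: If $\mathrm W=\mathrm M_p$ with $p\in(-\infty,0)$, then $\Gamma\ge cg^{1/(1+|p|)}/(\ln g\,\ln\frac1\delta)$ for every $\varepsilon\le\frac12$.

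In the hard tasks of item 1, each hypothesis has average utility of order $\varepsilon$, all of which goes to a small fraction of the groups. By lemma 3.2, a learner that knows these groups can bound the difference in welfare using three pooled averages. A learner that does not know them cannot exclude that one hypothesis serves all groups about equally. Items 2 & 3 apply this construction to a minority of the groups, and give the rest utility $1$.

Any *strict* transfer principle excludes utilitarian welfare. Adopting one therefore incurs the overhead of item 1, however mild the resulting aversion to inequality.

## 4 ATTAINING THE OPTIMAL OVERHEAD

To compete with $\mathrm m^\star$, we need a lower bound on it for every task. Let $\mathrm H^2(P,Q)\doteq\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathrm d(\mathcal D,\mathcal D')\doteq\sum_i\mathrm H^2(\mathcal D_i,\mathcal D_i')$. In the manner of Degenne and Koolen [2019], define the *margin*
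$$\Delta(\mathcal D)\doteq\max_{h\in\mathcal H}\ \inf\big\{\mathrm d(\mathcal D,\mathcal D')\ \big|\ h\text{ is not }\varepsilon\text{-optimal on }\mathcal D'\big\},$$
where $\inf\emptyset=\infty$.

**Lemma 4.1** (Easy Tasks Have Large Margins). Every task obeys $\Delta(\mathcal D)\ge\frac1{8k\,\mathrm m^\star(\mathcal D)}$.

It thus suffices to build a test that fails to certify $h$ only when $h$ is beaten on some nearby task.

**Lemma 4.2** (Pairwise Welfare Tests). Suppose $\mathrm W=\mathrm M_p(\cdot;\boldsymbol w)$, distinct $h,h'\in\mathcal H$, an integer $m\ge1$, and $\ell\ge2$. There is a test such that, on every task $\mathcal D$, with probability at least $1-Ne^{-\ell}$,

A) it reads at most $4m+\ell$ rounds;
B) if it accepts, then $h'$ does not beat $h$ on $\mathcal D$; &
C) if it rejects, then $h'$ beats $h$ on some $\mathcal D'$ with $\mathrm d(\mathcal D,\mathcal D')\le T(\ell)/m$.

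Here, for an absolute constant $C$, we may take

1) $N=3g$ and $T(\ell)=C\big(\frac g{\ln g}+p^2+\ell^5\big)$, for any $p\in(-\infty,1]$ and any weights; &
2) $N=4$ and $T(\ell)=C\ell$, for $p=1$ and equal weights.

Item 1 is the main technical step. Separate confidence sets for each group would give $T(\ell)$ of order $g\ell$. Indeed, $m$ rounds generally locate the task only to distance of order $g/m$, so the test must resolve welfare more finely than it can resolve the task. It converts the data into exactly Gaussian observations, replaces each group's contribution to welfare with a quadratic envelope, and deconvolves these envelopes. This cuts their bias by a factor $\log g$, and the added noise averages out across groups.

**Theorem 4.3** (Task-Adaptive FPAC Learning). Suppose $k$ hypotheses with binary utilities, $\varepsilon\le\frac12$, $\delta\le\frac1{8k}$, and $\mathrm W=\mathrm M_p(\cdot;\boldsymbol w)$. Write $\ell_\star\doteq\ln\frac{\ln(3\mathrm m^\star(\mathcal D))}{\delta}$. There is a sound learner that, on every task $\mathcal D$, with probability at least $1-\delta$, halts within

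1) $Ck\big(\frac g{\ln g}+p^2+\ell_\star^5\big)\,\mathrm m^\star(\mathcal D)$ rounds, for any $p\in(-\infty,1]$ and any weights; &
2) $Ck\,\ell_\star\,\mathrm m^\star(\mathcal D)$ rounds, for $p=1$ and equal weights.

The constant $C$ is absolute.

In particular, $C$ does not degrade as $p\to0$ or $\boldsymbol w_{\min}\to0$. Combining the two theorems gives the following.

**Corollary 4.4** (Characterizing Optimal Overhead). Suppose the two-armed class, equal weights, and $\mathrm W=\mathrm M_p$. Fix $p\in(-\infty,1]$ and $\delta\le\frac1{16}$, and let $g\to\infty$.

1) If $2^{-g}\le\varepsilon\le\frac1g$, then $\Gamma\in\Theta(g/\log g)$ for $p<1$, and $\Gamma\in O(\log\log\frac1\varepsilon)$ for $p=1$.
2) If $\varepsilon\le\frac12$ is fixed, then $\Gamma\in O(\log g)$ for $p>0$, and $\Gamma\ge g^{\Omega(1)}$ for $p\le0$. For $p=0$, it lies between $\Omega(g/\log^2g)$ and $O(g/\log g)$.

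## 5 CONCLUSION

Repeated testing adds little to the cost of progressive sampling, but not knowing *which groups are poorly served* can add a great deal. In the setting of corollary 4.4 item 1, it costs a factor $\Theta(g/\log g)$ for every fixed finite power $p<1$. The lower bound needs no independence axiom, so it cannot be avoided by passing to another inequality-averse admissible objective.

Our upper bound is statistical only, and its constant is not explicit. It is restricted to finite classes with binary utilities, and we do not claim that its dependence on $k$ is optimal. Real-valued utilities, efficient algorithms, and the exact order of $\Gamma$ at fixed $\varepsilon$ remain open.

## References

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

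C. Cousins. An axiomatic theory of provably-fair welfare-centric machine learning. *NeurIPS*, 2021.

C. Cousins. Uncertainty and the social planner's problem: Why sample complexity matters. *FAccT*, 2022.

C. Cousins. Revisiting fair-PAC learning and the axioms of cardinal welfare. *AISTATS*, 2023.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Analysis*, 2013.

R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. *ICML*, 2020.

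M. Laskowski. Vapnik-Chervonenkis classes of definable sets. *J. London Math. Society*, 1992.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

A. Macintyre and E. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.

V. Mnih, C. Szepesvári, and J.-Y. Audibert. Empirical Bernstein stopping. *ICML*, 2008.

M. Sion. On general minimax theorems. *Pacific J. Mathematics*, 1958.

R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

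A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. American Math. Society*, 1996.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

M. Zhang, R. Deo-Campo Vuong, and H. Luo. No-regret learning for fair multi-agent social welfare optimization. *NeurIPS*, 2024.

T. Zhu, Y. Wu, and Z. Zheng. Selection of the best policy under fairness constraints for subpopulations. arXiv:2605.09945, 2026.

# Appendices

## A Compendium of Proofs

Appendix A.1 covers section 3, and appendix A.2 covers section 4. We write $\mathbb 1_x$ for the point mass at $x$, and $[t]\doteq\{1,\dots,t\}$.

### A.1 Lower Bounds on Overhead

*Proof of lemma 3.2.* For item 1, equalize two groups of the set by a transfer, merge them by symmetry and decomposability, and repeat.

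The upper bound in item 2 follows by averaging all groups. For the lower bound, assume $\boldsymbol u\ne\boldsymbol 0$, and take $r>\max_i\boldsymbol u_i$. Split each group with $\boldsymbol u_i>0$ into a part of weight $\boldsymbol w_i\boldsymbol u_i/r$ with utility $r$, and a remainder with utility $0$. Averaging the two parts restores $\boldsymbol u$. With $s\doteq\boldsymbol w\cdot\boldsymbol u/r$, item 1 thus gives
$$\mathrm W(\boldsymbol u;\boldsymbol w)\ge\mathrm W(\langle r,0\rangle;\langle s,1-s\rangle)\ge\kappa\,\boldsymbol w\cdot\boldsymbol u.\qquad\square$$

Theorem 3.4 requires two auxiliary results. The first builds a very unequal population and a nearly equal one with the same low-order moments.

**Lemma A.1** (Hidden Inequality). For each $\eta\in(0,\frac1{20}]$ there is a $B\geq1$ such that, for every integer $L\ge1$, there are finitely supported distributions $\mu_0$ on $[0,BL^2]$ and $\mu_1$ on $[1,BL^2]$ with the same first $L$ moments, common mean in $[1,1+\eta]$, and $\mu_0(\{0\})\ge1-\eta$.

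*Proof.* Let $b\doteq1+4/\eta$, $B\doteq32b/\eta$, $x_j\doteq Bj^2$, and $X\doteq\{1,b,x_1,\dots,x_L\}$. By Lagrange interpolation, every polynomial $q$ of degree at most $L$ obeys
$$q(0)=\sum_{x\in X}c_xq(x),\qquad c_x\doteq\prod_{y\in X\setminus\{x\}}\frac y{y-x}.$$
Hence $\mathbb 1_0+\sum_{c_x<0}|c_x|\mathbb 1_x$ and $\sum_{c_x>0}c_x\mathbb 1_x$ have the same mass $M\ge1$ and the same first $L$ moments. Divide them by $M$ to obtain $\mu_0$ and $\mu_1$.

We have $c_1>0>c_b$, and
$$|c_b|=\frac1{b-1}\prod_j\Big(1-\frac b{x_j}\Big)^{-1}\le\frac\eta4\cdot\frac1{1-2b/B}\le\frac\eta2 .$$
For the remaining nodes,
$$|c_{x_j}|=\frac1{x_j-1}\cdot\frac b{x_j-b}\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}\le\frac{8b}{x_j^2},$$
because the product equals $\frac{2(L!)^2}{(L-j)!(L+j)!}\le2$. Thus $\sum_j|c_{x_j}|\le\sum_j|c_{x_j}|x_j\le16b/B=\eta/2$. It follows that $M\le1+\eta$, so $\mu_0(\{0\})\ge1-\eta$. The mean of $\mu_1$ is at least $1$ and at most $c_1/M+\eta/2\le1+\eta$. $\square$

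The second turns these distributions into hard tasks on the first $t$ groups. Write $\bar{\boldsymbol v}\doteq\frac1t\sum_{i\le t}\boldsymbol v_i$.

**Lemma A.2** (Confirmation versus Discovery). For each $\eta\in(0,\frac1{20}]$ and $a_0>0$, there are $c>0$ and $t_0$ such that the following holds. Suppose the two-armed class, admissible $\mathrm W$, $t_0\le t\le g$, and $0<a\le a_0/t$. Suppose also that, for all $S\subseteq[t]$ with $|S|\le2\eta t$, and all $\boldsymbol u,\boldsymbol v\in[0,1]^g$ with $\bar{\boldsymbol v}\le(1+3\eta)a$,

A) if $\sum_{i\in[t]\setminus S}\boldsymbol v_i\le\eta ta$ and $\bar{\boldsymbol u}\ge(1-2\eta)a$, then $\mathrm W(\boldsymbol v)\le\mathrm W(\boldsymbol u)+\varepsilon$; &
B) if $\boldsymbol v$ vanishes on $[t]\setminus S$, $\boldsymbol u_i\ge a$ for $i\le t$, and $\boldsymbol u_i=1$ for $i>t$, then $\mathrm W(\boldsymbol u)>\mathrm W(\boldsymbol v)+\varepsilon$.

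Then every sound $\mathcal A$ has a task $\mathcal D$ with $\mathrm m_{\mathcal A}(\mathcal D)\ge\frac c{a\ln t}$ and $\mathrm m^\star(\mathcal D)\le\frac{\ln(1/\delta)}{c\,a\,t}$.

*Proof.* Apply lemma A.1 with $L\doteq\lceil\log_2(100t)\rceil$. For large $t_0$, we have $aBL^2\le1$.

**Priors.** Define a prior $\Pi_0$ on tasks as follows. For $i\le t$ and $j\in\{1,2\}$, draw $\boldsymbol u_i(h_j)/a$ independently from $\mu_0$. For $i>t$, both utilities are $1$. Within each group, the two coordinates of an instance are independent. The prior $\Pi_j$ is the same, except that it uses $\mu_1$ for $h_j$.

Call a utility vector $\boldsymbol v$ *typical* if $(1-\eta)a\le\bar{\boldsymbol v}\le(1+2\eta)a$ and at most $2\eta t$ of its first $t$ entries are nonzero. The variance of $\mu_0$ is at most $2BL^2$. By Chebyshev's inequality, a vector generated from $\mu_0$ is thus atypical with probability at most $(2BL^2+1)/(\eta^2t)$, which is at most $0.01$ for large $t_0$. Call a task typical if both of its utility vectors are.

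**Every typical task has small $\mathrm m^\star$.** Fix a typical task, and let $S$ be the support of $\boldsymbol u(h_2)$ in $[t]$. Consider the learner that observes $n_0$ rounds, and outputs $h_1$ if

1) $h_2$ has no success in the groups $[t]\setminus S$;
2) $h_2$ has at most $(1+\frac52\eta)n_0ta$ successes in the groups $[t]$; &
3) $h_1$ has at least $(1-\frac32\eta)n_0ta$ successes in the groups $[t]$.

Otherwise, it runs a fixed-sample learner with failure probability $\delta/2$ on fresh data.

On any task where $h_2$ beats $h_1$, condition A, applied to $\boldsymbol u=\boldsymbol u(h_1)$ and $\boldsymbol v=\boldsymbol u(h_2)$, implies that
$$\sum_{i\in[t]\setminus S}\boldsymbol v_i>\eta ta,\qquad\text{or}\qquad\bar{\boldsymbol v}>(1+3\eta)a,\qquad\text{or}\qquad\bar{\boldsymbol u}<(1-2\eta)a.$$
Each count is a sum of independent Bernoulli variables. By Chernoff bounds, the corresponding check passes with probability at most $e^{-c'\eta^2n_0ta}$, for an absolute $c'>0$. Likewise, on the fixed typical task, all three checks pass with probability at least $1-2e^{-c'\eta^2n_0ta}$.

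With $n_0\doteq\lceil\ln(2/\delta)/(c'\eta^2ta)\rceil$, the learner is therefore sound, and $\mathrm m^\star\le n_0$ on the fixed task. Since $ta\le a_0$, the ceiling costs only a constant factor.

**Some typical task is slow for $\mathcal A$.** Let $n\doteq\lfloor1/(4eaBL)\rfloor$. The law of $n$ Bernoulli$(x)$ bits is $(\mathbb 1_0+x(\mathbb 1_1-\mathbb 1_0))^{\otimes n}$. This is a polynomial in $x$ whose $j$th coefficient has $\ell_1$ norm at most $\binom nj2^j$. Its averages over $x/a\sim\mu_0$ and over $x/a\sim\mu_1$ thus differ in $\ell_1$ norm by at most
$$\sum_{j>L}\binom nj(2aBL^2)^j\le\sum_{j>L}\Big(\frac{2e\,n\,aBL^2}{j}\Big)^j\le2^{-L}\le\frac1{100t}.$$
Under each prior, the $2g$ bit streams are independent, and $\Pi_j$ differs from $\Pi_0$ in $t$ of them. The laws of the first $n$ rounds under $\Pi_0$ and $\Pi_j$ are hence within total variation $0.01$.

Under $\Pi_1$, condition B shows that $h_1$ beats $h_2$ whenever $\boldsymbol u(h_2)$ is typical, so $\mathcal A$ outputs $h_2$ with probability at most $\delta+0.01$. Under $\Pi_0$, it therefore outputs $h_2$ within $n$ rounds with probability at most $\delta+0.02$. The same holds for $h_1$, by comparison with $\Pi_2$.

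Thus $\mathcal A$ halts within $n$ rounds under $\Pi_0$ with probability at most $2\delta+0.04<0.2$. If every typical task had $\mathrm m_{\mathcal A}\le n$, this probability would be at least $0.49$. Some typical task therefore has $\mathrm m_{\mathcal A}\ge n+1\ge1/(4eaBL)$. $\square$

*Proof of theorem 3.4.* In each case, we verify the conditions of lemma A.2.

**Item 1.** Let $\gamma\doteq1-\kappa$, which is positive by lemma 3.2. Take $t\doteq g$, $a\doteq2\varepsilon/\gamma$, and $a_0\doteq2/\gamma$. By the definition of $\kappa$ and continuity, there are $s\in(0,1)$ and $0<\eta\le\min(\frac1{20},\frac s2,\frac\gamma8)$, depending only on $\mathrm W$, with
$$\mathrm W\Big(\Big\langle\frac{1+3\eta}s,\frac\eta{1-s}\Big\rangle;\langle s,1-s\rangle\Big)\le\kappa+\frac\gamma4 .$$
Let $\boldsymbol v$ be as in condition A or B. Enlarge $S$ to weight exactly $s$, splitting one group if needed, and average over this set and over its complement. The two averages are at most $(1+3\eta)a/s$ and $\eta a/(1-s)$, so lemma 3.2 gives $\mathrm W(\boldsymbol v)\le(\kappa+\frac\gamma4)a$.

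In condition A, $\mathrm W(\boldsymbol u)\ge\kappa(1-2\eta)a\ge(\kappa-\frac\gamma4)a$, so $\mathrm W(\boldsymbol v)-\mathrm W(\boldsymbol u)\le\gamma a/2=\varepsilon$. In condition B, $\mathrm W(\boldsymbol u)\ge a$, so $\mathrm W(\boldsymbol u)-\mathrm W(\boldsymbol v)\ge3\gamma a/4>\varepsilon$.

**Items 2 & 3.** Take $\eta\doteq\frac1{20}$. For $t<g$ and $p\le0$, the function
$$\varphi(x)\doteq\mathrm M_p\big(\langle x,1\rangle;\langle\tfrac tg,1-\tfrac tg\rangle\big)$$
is continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Define $a$ by $\varphi(a/2)=\varepsilon$.

In condition A, apply the averaging above within $[t]$, with $s=\frac12$. This yields
$$\mathrm M_p(\boldsymbol v_{1:t})\le\mathrm M_0(\boldsymbol v_{1:t})\le\sqrt{2(1+3\eta)a\cdot2\eta a}<a/2,$$
so $\mathrm W(\boldsymbol v)\le\varphi(a/2)=\varepsilon$. In condition B, $\boldsymbol v$ has a zero entry, so $\mathrm W(\boldsymbol v)=0$, while $\mathrm W(\boldsymbol u)\ge\varphi(a)>\varepsilon$.

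It remains to choose $t$ so that $a\le a_0/t$. For $p=0$, take $t\doteq\lfloor g/\log_2g\rfloor$, which gives $a=2\varepsilon^{g/t}\le2/g\le2/t$. For $p=-q<0$, take $t\doteq\lfloor g^{1/(1+q)}\rfloor$. Then $\frac tg(a/2)^{-q}\ge\varepsilon^{-q}-1\ge2^q-1$, so
$$a\le2(2^q-1)^{-1/q}(t/g)^{1/q}\le2(2^q-1)^{-1/q}/t.$$
In both cases, lemma A.2 gives $\Gamma\ge c^2t/(\ln t\,\ln\frac1\delta)$. $\square$

### A.2 Analysis of the Progressive Learner

Below, $C$ denotes an absolute constant that may change between occurrences. Recall that $\mathrm H$ is a metric, and that $\mathrm H^2$ is convex, subadditive over products, nonincreasing under data processing, and at most both the $\ell_1$ distance and the $\chi^2$ divergence.

*Proof of lemma 4.1.* Let a sound learner attain $n\doteq\mathrm m^\star(\mathcal D)$. On $\mathcal D$, it outputs some $h$ within $n$ rounds with probability at least $\frac1{2k}$. On any $\mathcal D'$ where $h$ is not $\varepsilon$-optimal, this event has probability at most $\delta\le\frac1{8k}$. Hence
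$$n\,\mathrm d(\mathcal D,\mathcal D')\ge\Big(\sqrt{\tfrac1{2k}}-\sqrt{\tfrac1{8k}}\Big)^2=\tfrac1{8k}.\qquad\square$$

The proof of lemma 4.2 uses three published facts and one elementary estimate.

**(F1)** A family of subsets of $\mathbb R^n$ defined by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, as its real parameters vary, has finite VC dimension [Wilkie, 1996, Laskowski, 1992].

**(F2)** Suppose $\mathcal F$ is a countable class of functions with $|\phi|\le E$ for all $\phi\in\mathcal F$, whose subgraphs have VC dimension at most $V\ge1$. For independent $Z_1,\dots,Z_g$ and $q\ge2$,
$$\Big\|\sup_{\phi\in\mathcal F}\Big|\sum_i\big(\phi(Z_i)-\mathbb E\phi(Z_i)\big)\Big|\Big\|_{L^q}\le C\sqrt{Vq}\,\Big(\sum_i\|E(Z_i)\|_{L^q}^2\Big)^{1/2}.$$
This is the standard combination of symmetrization, the VC covering bound, and sub-Gaussian chaining [van der Vaart and Wellner, 1996, lemma 2.3.6, thm. 2.6.7 & cor. 2.2.5], followed by Minkowski's inequality.

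**(F3)** Each point of $\operatorname{conv}(\mathcal K_1+\dots+\mathcal K_g)\subseteq\mathbb R^n$ is a sum of points of the sets $\operatorname{conv}\mathcal K_i$, all but at most $n$ of which lie in $\mathcal K_i$. This is the Shapley-Folkman lemma [Starr, 1969].

**Lemma A.3** (Jensen Gap). Suppose $p\le1$, and a random variable $U\in[\alpha,\alpha']$ with $\alpha>0$ and $p$-power mean $\mathrm M_p(U)$. Then $\mathbb EU-\mathrm M_p(U)\le C(1+|p|)(\sqrt{\alpha'}-\sqrt\alpha)^2$.

*Proof.* Let $q\doteq\max(1,|p|)$ and $J\doteq(\sqrt{\alpha'}-\sqrt\alpha)^2\ge(\alpha'-\alpha)^2/(4\alpha')$. If $\alpha'\ge(1+\frac1q)\alpha$, then $\alpha'-\alpha\ge\alpha'/(q+1)$, so the gap is at most $\alpha'-\alpha\le4(q+1)J$.

Otherwise, let $\mu\doteq\mathbb EU$. Taylor's theorem gives $\mathbb E(U/\mu)^{-q}\le1+x$, where $x\doteq\frac{q(q+1)}2(1+\frac1q)^{q+2}\operatorname{Var}(U)/\mu^2$. Thus $\mathrm M_p(U)\ge\mathrm M_{-q}(U)\ge\mu(1-x/q)$. Since $\operatorname{Var}(U)\le\alpha'J\le2\mu J$, the gap is at most $4e(q+1)J$. $\square$

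*Proof of lemma 4.2.* The *outcome* of an instance is the pair $(\mathrm u\circ h,\mathrm u\circ h')\in\{0,1\}^2$. If no instance has outcome $01$, then $h'$ never beats $h$, and the test simply accepts. We assume otherwise.

Let $\mathcal Q$ be the set of distributions on the outcomes that some instance attains, and let $P_i\in\mathcal Q$ be the outcome law of $\mathcal D_i$. For $Q\in\mathcal Q$, let $u(Q)$ and $v(Q)$ be the means of the two coordinates. Any $Q_1,\dots,Q_g\in\mathcal Q$ arise from a task $\mathcal D'$ with $\mathrm d(\mathcal D,\mathcal D')=\sum_i\mathrm H^2(P_i,Q_i)$: keep the conditional law of each $\mathcal D_i$ given the outcome, choosing it arbitrarily for null outcomes. We may therefore work in $\mathcal Q$.

Both items end with the same *mixing step*. Suppose that under $Q_{1:g}$, the welfare of $h'$ exceeds that of $h$ by at least $\varepsilon-\sigma/2$, where $\sigma\in(0,1]$. Replace each $Q_i$ with $(1-\sigma)Q_i+\sigma\mathbb 1_{01}$, which is a move of $\mathrm d$-distance at most $2g\sigma$. By homogeneity and concavity of $\mathrm M_p$, the excess becomes at least
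$$(1-\sigma)(\varepsilon-\sigma/2)+\sigma>\varepsilon,\tag{1}$$
as $\varepsilon\le\frac12$. Thus $h'$ then beats $h$.

**Item 1.** Let $\sigma\doteq\frac1{gm}$. By uniform continuity, choose $\zeta>0$ with $\mathrm W(\boldsymbol x+\zeta\boldsymbol 1)\le\mathrm W(\boldsymbol x)+\sigma/4$ on $[0,1]^g$. Let $f(x)\doteq x^p/p$, or $f\doteq\ln$ if $p=0$. This function is increasing and concave, and $f(\mathrm W(\boldsymbol x))=\sum_i\boldsymbol w_if(\boldsymbol x_i)$ for positive $\boldsymbol x$. Define
$$F_i(Q)\doteq\boldsymbol w_i\big\langle f(u(Q)+\zeta),\,f(v(Q)+\zeta)\big\rangle,\qquad y^\circ\doteq\sum_iF_i(P_i),$$
$$\mathcal B\doteq\big\{\langle f(x),f(x')\rangle\ \big|\ x,x'>0,\ x'-x\ge\varepsilon-\sigma/4\big\}.$$
If $h'$ beats $h$ on $\mathcal D$, then $y^\circ\in\mathcal B$. We build a confidence region for $y^\circ$, and accept when it misses $\mathcal B$.

**Step 1: Gaussian observations.** Let $\theta(Q)\doteq\sqrt{2mQ}\in\mathbb R^4_{0+}$ and $\theta_i\doteq\theta(P_i)$. Then $\|\theta(Q)-\theta(Q')\|^2=2m\mathrm H^2(Q,Q')$.

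Draw Poisson$(m)$ samples from group $i$. The count $X_o$ of each outcome $o$ is Poisson$(\theta_{i,o}^2/2)$, independently over $o$. Given the counts, let $Y_{i,o}$ be the square root of an independent $\chi^2$ variable with $2X_o+1$ degrees of freedom. Then, for $s\ge0$,
$$\mathbb Ee^{-sY_{i,o}^2}=\mathbb E(1+2s)^{-X_o-1/2}=(1+2s)^{-1/2}\exp\Big(-\frac{s\theta_{i,o}^2}{1+2s}\Big),$$
which is the Laplace transform of the square of an $\mathcal N(\theta_{i,o},1)$ variable. We may thus write $Y_i=|\theta_i+\xi_i|$, with coordinatewise absolute value and independent standard Gaussian $\xi_i\in\mathbb R^4$.

Generate an independent copy $Y_i'$ in the same way. Each group uses Poisson$(2m)$ samples in total, which exceeds $4m+\ell$ with probability at most $e^{2m(e-1)-4m-\ell}\le e^{-\ell}$. Property A thus fails with probability at most $ge^{-\ell}$.

**Step 2: Envelopes.** Let $r\doteq4+2\sqrt{2\ell}$, so that $r^2\le C\ell$, and define the compact sets
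$$\Omega_i\doteq\{Q\in\mathcal Q\mid\|\theta(Q)-Y_i'\|\le r/2\}.$$
The test rejects if any of them is empty. Note that $\big\||\theta_i+z|-\theta_i\big\|\le\|z\|$ for all $z$. By Gaussian concentration, $P_i\in\Omega_i$ for all $i$, except with probability $ge^{-\ell}$. We condition on values of $Y'_{1:g}$ for which this holds.

For $\beta\in\mathbb R^2$ and $x\in\mathbb R^4$, let
$$G_i^\beta(x)\doteq\max_{Q\in\Omega_i}\Big(\beta\cdot F_i(Q)-2\big\|\theta(Q)-|x|\big\|^2\Big),\qquad b_i^\beta\doteq\max_{Q\in\Omega_i}\Big(\beta\cdot F_i(Q)-\|\theta(Q)-\theta_i\|^2\Big).$$
The test knows $G_i^\beta$, while $b_i^\beta$ is used only in the analysis. For all $z\in\mathbb R^4$,
$$\beta\cdot F_i(P_i)-2\|z\|^2\le G_i^\beta(\theta_i+z)\le b_i^\beta+2\|z\|^2,\tag{2}$$
$$\big|G_i^\beta(\theta_i+z)-G_i^\beta(\theta_i)\big|\le4r\|z\|+2\|z\|^2\le2r^2+4\|z\|^2.\tag{3}$$
The left side of (2) takes $Q=P_i$. The right side uses $\|\theta(Q)-\theta_i\|^2\le2\big\|\theta(Q)-|\theta_i+z|\big\|^2+2\|z\|^2$. For (3), compare the two objectives at each $Q\in\Omega_i$, using $\|\theta(Q)-\theta_i\|\le r$. The bound (3) does not depend on $\beta$, $p$, or $\boldsymbol w$.

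**Step 3: Deconvolution.** Fix a smooth, real, even function $\chi$ supported in $[-\frac12,\frac12]$ with $\int\chi^2=1$. Then $\psi\doteq\chi*\chi$ is a smooth characteristic function supported in $[-1,1]$. Let $Z\in\mathbb R^4$ have independent coordinates with characteristic function $\psi$, so that $\mathbb E\|Z\|^2\le C$.

Set $\rho\doteq(1+\frac1{32}\ln g)^{-1/2}$. Let $K_1$ be the real, even Schwartz function with Fourier transform $\hat K_1(s)=\psi(\rho s)e^{s^2/2}$, and let $K\doteq K_1^{\otimes4}$. Convolving $K$ with the standard Gaussian density gives the density of $\rho Z$. By Fourier inversion,
$$\sup_x\,(1+x^4)|K_1(x)|\le\|\hat K_1\|_1+\|\hat K_1^{(4)}\|_1\le C\rho^{-5}e^{1/(2\rho^2)}\le Ce^{1/\rho^2},$$
and therefore
$$\int(1+\|z\|^2)|K(z)|\,dz\le Ce^{4/\rho^2}\le Cg^{1/8}.\tag{4}$$

Our statistic is
$$\Phi(\beta)\doteq\sum_i\int G_i^\beta(Y_i+z)K(z)\,dz.$$
Both $G_i^\beta$ and $K$ are even in each coordinate, so $Y_i$ may be replaced here with $\theta_i+\xi_i$. Hence $\mathbb E\Phi(\beta)=\sum_i\mathbb EG_i^\beta(\theta_i+\rho Z)$, and (2) gives
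$$\beta\cdot y^\circ-\frac{Cg}{\ln g}\le\mathbb E\Phi(\beta)\le\sum_ib_i^\beta+\frac{Cg}{\ln g}.\tag{5}$$

**Step 4: Uniformity in $\beta$.** Consider the class of functions $(i,z)\mapsto G_i^\beta(\theta_i+z)-G_i^\beta(\theta_i)$, indexed by $\beta$. For each of the finitely many possible outcome sets, the statement that this function exceeds $s$ is one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, in $\beta$ and in the point $(p,\boldsymbol w_i,\zeta,m,r,Y_i',\theta_i,z,s)$. By (F1), the VC dimension of the subgraphs is bounded by an absolute constant. By continuity, we may restrict to rational $\beta$.

For fixed $z$, apply (F2) to the variables $(i,\xi_i+z)$, with $q=\ell$ and envelope (3). As $\|\xi_i\|^2$ has $L^\ell$ norm at most $C\ell$, we obtain
$$\Big\|\sup_\beta\Big|\sum_i\Big(G_i^\beta(\theta_i+\xi_i+z)-\mathbb EG_i^\beta(\theta_i+\xi_i+z)\Big)\Big|\Big\|_{L^\ell}\le C\sqrt{g\ell}\,(\ell+\|z\|^2).$$
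Integrate against $|K(z)|$, using Minkowski's inequality and (4), and then apply Young's inequality. This yields
$$\Big\|\sup_\beta|\Phi(\beta)-\mathbb E\Phi(\beta)|\Big\|_{L^\ell}\le Cg^{5/8}\ell^{3/2}\le C(g^{25/28}+\ell^5).$$
By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $e^{-\ell}$. Outside this event, (5) shows that, for $R\doteq C(\frac g{\ln g}+\ell^5)$ with a suitable absolute $C$,
$$\forall\beta:\quad\beta\cdot y^\circ-R\le\Phi(\beta)\le\sum_ib_i^\beta+R.\tag{6}$$
The failure probabilities so far sum to at most $3ge^{-\ell}$. We assume (6) from here on.

**Step 5: The test.** Let
$$\mathcal R\doteq\{y\in\mathbb R^2\mid\forall\beta:\ \beta\cdot y\le\Phi(\beta)+R\},$$
and accept if and only if $\mathcal R\cap\mathcal B=\emptyset$. By (6), $y^\circ\in\mathcal R$, which proves property B.

**Step 6: A nearby task.** For property C, suppose $y\in\mathcal R\cap\mathcal B$. Define the compact sets
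$$\mathcal K_i\doteq\big\{\big(F_i(Q),\|\theta(Q)-\theta_i\|^2\big)\ \big|\ Q\in\Omega_i\big\}\subset\mathbb R^3,\qquad\mathcal K\doteq\operatorname{conv}\sum_i\mathcal K_i.$$
By (6), every $\beta$ obeys
$$\max_{(y',c)\in\mathcal K}\big(\beta\cdot(y'-y)-c\big)=\sum_ib_i^\beta-\beta\cdot y\ge-2R.$$
The objective is affine in each argument and $\mathcal K$ is compact and convex, so the infimum over $\beta$ and the maximum may be exchanged [Sion, 1958]. The infimum is $-\infty$ unless $y'=y$. Hence $(y,c)\in\mathcal K$ for some $c\le2R$.

Decompose $(y,c)$ by (F3). For all but at most three groups, the $i$th summand comes from some $Q_i\in\Omega_i$, and these groups together have $\sum_i\mathrm H^2(P_i,Q_i)\le R/m$.

For an exceptional group $i$, the summand is an expectation over a finitely supported random $Q\in\Omega_i$. Let $\bar Q\doteq\mathbb EQ$, so that $\mathrm H^2(P_i,\bar Q)\le r^2/(2m)$ by convexity. Let $U\doteq u(Q)+\zeta$. By data processing, $\sqrt{u(Q)}$ ranges over an interval of length at most $r/\sqrt{2m}$, and hence so does $\sqrt U$. Lemma A.3 then gives
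$$0\le s\doteq\mathbb EU-\mathrm M_p(U)\le C(1+|p|)r^2/m.$$
Moreover $s\le u(\bar Q)$, because $\mathrm M_p(U)\ge\zeta$. Form $Q_i$ from $\bar Q$ by moving mass $s$ from outcomes with first coordinate $1$ to the outcome $01$. Then
$$f(u(Q_i)+\zeta)=\mathbb Ef(u(Q)+\zeta),\qquad f(v(Q_i)+\zeta)\ge f(v(\bar Q)+\zeta)\ge\mathbb Ef(v(Q)+\zeta),$$
and $\mathrm H^2(P_i,Q_i)\le r^2/m+4s$.

Now $\sum_iF_i(Q_i)$ equals $y$ in the first coordinate, and is at least $y$ in the second. Since $y\in\mathcal B$, and by the choice of $\zeta$, the welfare of $h'$ under $Q_{1:g}$ exceeds that of $h$ by at least $\varepsilon-\sigma/2$. The mixing step (1) gives a task $\mathcal D'$ on which $h'$ beats $h$, with
$$\mathrm d(\mathcal D,\mathcal D')\le2\sum_i\mathrm H^2(P_i,Q_i)+4g\sigma\le\frac{C\big(R+(1+|p|)\ell\big)}m\le\frac Cm\Big(\frac g{\ln g}+p^2+\ell^5\Big).$$

**Item 2.** Let $X\doteq\mathrm u\circ h'-\mathrm u\circ h$ have mean $\mu_i$ and variance $V_i$ in group $i$. Let $\mu$ and $V$ be their averages over groups, so $h'$ beats $h$ exactly when $\mu>\varepsilon$. Set $x\doteq\frac\ell{gm}$.

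From $2m$ rounds, let $\hat\mu$ be the average of all values of $X$. Let $\hat V$ be the average of $\frac12(X-X')^2$ over $m$ disjoint pairs in each group. These terms lie in $[0,2]$, with average mean $V$ and average variance at most $2V$. By Bernstein's inequality, with probability at least $1-4e^{-\ell}$, both $|\hat\mu-\mu|$ and $|\hat V-V|$ are at most $C(\sqrt{Vx}+x)$.

On this event, $V\le2\hat V+Cx$ and $\hat V\le2V+Cx$. For suitable absolute constants $C_0$ and $C_1$, the statistic $\mu^+\doteq\hat\mu+C_0(\sqrt{\hat Vx}+x)$ thus obeys
$$\mu\le\mu^+\le\mu+C_1(\sqrt{Vx}+x).$$
Accept if and only if $\mu^+\le\varepsilon$. Properties A and B follow.

Suppose the test rejects. Reweight each $P_i$ by the density $1+s(X-\mu_i)$, where $s\doteq\min(\frac12,C_1\sqrt{x/V})$. This is a move of $\mathrm d$-distance at most $gs^2V\le C_1^2gx$, and it raises $\mu$ by $sV\ge C_1\sqrt{Vx}-2C_1^2x$. The new mean therefore exceeds $\varepsilon-C_2x$, for an absolute $C_2$.

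Apply the mixing step with $\sigma\doteq\min(1,2C_2x)$. If $\sigma<1$, then (1) applies, and if $\sigma=1$, the mean becomes $1$. Either way $h'$ beats $h$, at total distance at most $Cgx=C\ell/m$. $\square$

*Proof of theorem 4.3.* Take $N$ and $T$ from the corresponding item of lemma 4.2. At stage $j=1,2,\dots$, let $m_j\doteq2^j$ and $\ell_j\doteq\ln(2Nk^2j^2/\delta)$, and skip the stage if $m_j<\ell_j$. Otherwise, run the test for every ordered pair $(h,h')$ on one shared stream of fresh rounds. Halt with any $h$ that is accepted against all $h'\ne h$.

The guarantees of lemma 4.2 fail at stage $j$ with probability at most $\delta/(2j^2)$. With probability at least $1-\delta$ they hold at all stages, and then any output is $\varepsilon$-optimal.

If they hold at a stage with $m_j\ge\ell_j$ and $T(\ell_j)/m_j<\Delta(\mathcal D)$, then by property C, the hypothesis that attains the margin passes all of its tests, and the learner halts. By lemma 4.1, both inequalities hold for all large $j$. The learner thus halts almost surely, and is sound.

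Write $n\doteq\mathrm m^\star(\mathcal D)$. Let $\omega\doteq\frac g{\ln g}+p^2+\ell_\star^5$ for item 1, and $\omega\doteq\ell_\star$ for item 2. For a constant $A\ge3$, let $J\doteq\lceil\log_2(Akn\omega)\rceil$. As $\ln k\le\ln\frac1\delta\le\ell_\star$, we have
$$\ell_J\le C(\ln N+\ell_\star+\ln\omega+\ln A).$$
In both items, it follows that $\max(\ell_J,T(\ell_J))\le C(\ln A)^5\omega$. For a large absolute $A$, this is less than $A\omega/8\le m_J/(8kn)$.

By lemma 4.1, the learner therefore halts by stage $J$ whenever all the guarantees hold. It has then read at most $\sum_{j\le J}5m_j\le20Ak\omega n$ rounds. $\square$

*Proof of corollary 4.4.* The lower bounds are theorem 3.4.

For the upper bounds, we use elementary forms of the continuity bounds of Cousins [2023]. Suppose $\boldsymbol u,\boldsymbol u'\in[0,1]^g$ with $\|\boldsymbol u-\boldsymbol u'\|_\infty\le x$. Then $|\mathrm M_p(\boldsymbol u)-\mathrm M_p(\boldsymbol u')|$ is at most

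1) $x^p/p$ for $p\in(0,1]$, as the $p$th powers of the means differ by at most $x^p$;
2) $(gx)^{1/g}$ for $p=0$, as the products differ by at most $gx$; &
3) $g^{1+1/|p|}x$ for $p<0$, as each partial derivative is at most $g^{1/|p|}$.

By Hoeffding's inequality, $O(x^{-2}\log g)$ rounds estimate all utilities to within $x$. Empirical welfare maximization thus shows that $\ln\mathrm m^\star\in O(g\log\frac g\varepsilon)$ on every task. When $\varepsilon\ge2^{-g}$, we get $\ell_\star\in O(\log g)$, and theorem 4.3 item 1 gives $\Gamma\in O(g/\log g)$.

For $p=1$ and $\varepsilon\le\frac1g$, we have $\mathrm m^\star\in O(\varepsilon^{-3})$, so theorem 4.3 item 2 gives $\Gamma\in O(\log\log\frac1\varepsilon)$. Finally, for $p>0$ and fixed $\varepsilon$, empirical welfare maximization uses $O(\log g)$ rounds, while $\mathrm m^\star\ge1$. $\square$
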